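# Local Computation Buys Confidence: The Round Complexity of High Probability Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The failure probability $\Lambda$ of federated training is usually reduced by running it $\log(1/\Lambda)$ times and selecting one result. We ask how much of this communication is necessary, and whether local computation can replace it. We consider $n$ smooth non-convex clients with arbitrary heterogeneity, in unrestricted dimension. In each round the server chooses $r$ clients, each of which makes $E$ exact oracle calls and returns a message of unrestricted size. For every $E\ge\log^2(1/\Lambda)$, we determine up to absolute constants the number of rounds needed to find an approximate stationary point with probability $1-\Lambda$. At fixed confidence, local computation saves at most a constant factor. At high confidence it can save a polynomial factor, and its effect is governed by $\log E$. The upper bound rests on a general amplification principle. If a procedure tolerates some corruption of its samples, then many replicas that share only twice as many samples all fail with probability polynomially small in their number, down to a limit set by that tolerance. The lower bound holds for all randomized algorithms. For larger $E$, the characterization extends to smooth sample losses with bounded gradient variance.

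**Index Terms:** Federated learning, high probability guarantees, partial participation, local computation, lower bounds.

## I. Introduction

In federated learning (FL) [1], a server and $n$ clients jointly minimize

$$f(w):=\frac1n\sum_{i=1}^n f_i(w),\qquad w\in\mathbb R^d,\tag{1}$$

where only client $i$ can evaluate $f_i$. Few clients take part in each round, so training is random even when local gradients are exact. A guarantee for the model that is actually deployed asks for an *$(\varepsilon,\Lambda)$-solution*: an output $\widehat w$ with $\mathrm{Prob}\{\|\nabla f(\widehat w)\|^2\le\varepsilon\}\ge1-\Lambda$.

Ramishetty and Hashemi [2] study this problem without assuming bounded client dissimilarity. Their method, `FedAvg-PO`, follows the two-phase scheme of Ghadimi and Lan [3]. It performs about $\log(1/\Lambda)$ independent runs of FedAvg. In a post-optimization phase, every client then tests the candidates on a number of samples proportional to $1/\Lambda$.

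Confidence is thus paid for in both communication and local computation. In FL, rounds are usually far more expensive than local work. This raises two questions. How many rounds does confidence really require? Can the clients pay for it by computing instead?

### A. Contribution

Suppose that each $f_i$ is $L$-smooth and that $f(w_0)-\inf f\le\Delta$. Each round involves at most $r$ clients, chosen by the server, and each makes at most $E$ exact oracle calls. All logarithms are natural. Put

$$\kappa=\frac{L\Delta}{\varepsilon},\qquad \lambda=\log\frac1\Lambda,\qquad \mu=1+\log E,$$

$$N_*=\min\Big\{n\kappa,\ \ n+\sqrt n\,\kappa+\sqrt{n\kappa\lambda}+(n\kappa)^{2/3}\Big(\frac{\lambda}{\mu}\Big)^{1/3}\Big\}.\tag{2}$$

For $n\ge16$, $\kappa\ge8$, $\Lambda\le1/16$ and $E\ge\lambda^2$, Theorem 1 shows that the minimax number of rounds is

$$\Theta\big(\kappa+N_*/r\big).$$

No logarithmic factor is hidden, and the lower bound holds for every $E\ge1$. The formula has three consequences.

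- **Confidence can be free in rounds.** If $E\ge1/\Lambda$, the last term of (2) is at most $n+\sqrt n\kappa$. Failure probabilities as small as $e^{-\kappa}$ then cost the same order of rounds as failure probability $1/16$.
- **Local computation can help without any similarity between clients.** Take $\kappa=\lambda=\sqrt n$ and $r\le\sqrt n$. With $E=n$, every algorithm needs $\Omega(n^{7/6}/(r\log^{1/3}n))$ rounds. With $E\ge1/\Lambda$, $O(n/r)$ rounds suffice.
- **The benefit has an exact limit.** No dimension-independent local budget removes the term $\sqrt{n\kappa\lambda}$. At fixed $\Lambda$, the order of (2) does not depend on $E$.

The main new tool is Proposition 1, which concerns general randomized procedures. It replaces independent runs by replicas that share their samples. A long candidate list then needs only twice as many sampled clients as one candidate.

We count rounds throughout. Message size and total computation grow with $E$.

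### B. Related Work and Significance

**High probability bounds for stochastic optimization.** At fixed confidence, SPIDER [4] solves (1) with $O(n+\sqrt n\kappa)$ oracle calls. Peng, Tang and Jia [5] proved this optimal for individually smooth components. Repetition and selection [2], [3] multiply the cost by $\lambda$. Luo et al. [6] give direct high probability analyses of variance reduction, with logarithmic factors in the rates.

Wu et al. [7] verify each epoch by a full pass. For higher-order oracles they obtain an additive confidence cost of $O(n\lambda)$, and they claim no matching lower bound. We borrow their verified epochs. The quantity (2) is always $O(\sqrt n\kappa+n\lambda)$ and can be polynomially smaller.

**FedAvg and related methods.** Zhu, Heath and Mitra [8] prove high probability bounds for FL under light-tailed noise. Wang et al. [9] analyze FedAvg with partial participation and without bounded dissimilarity. Our model is the intermittent communication model [10] with partial participation. Patel et al. [11] study its non-convex complexity in expectation, where local steps help through second-order similarity. We know of no published characterization of the trade-off among rounds, local computation and confidence.

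**Techniques.** Proposition 1 uses Marton's idea of conditioning on a rare event and applying the chain rule for relative entropy [12]. Its sampling scheme recalls half-sampling [13] and the power of two choices [14]. Our hard functions use the gated chains of [15] and the weakly biased sign tables of [5]. We place these tables on a tree of decoys, so that their width depends on $E$ alone. This is what makes the dependence on $E$ tight. The proof that $\Omega(\kappa)$ rounds are needed adapts the alternating chain of [16].

## II. Shared Cohorts with Post-Optimization

In one round, the server selects at most $r\le n$ clients, using its randomness and all earlier replies, and sends them arbitrary messages. Each selected client $i$ makes at most $E$ adaptive calls $w\mapsto(f_i(w),\nabla f_i(w))$ and reports the results. The participation of one client in one round is a *contact*.

Let $K^*$ be the least $K$ for which some algorithm always stops within $K$ rounds and returns an $(\varepsilon,\Lambda)$-solution on every instance, in every dimension. The algorithm may know all parameters.

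Replacing $f_i(w)$ by $(L/\varepsilon)f_i(w\sqrt\varepsilon/L)$, we assume from now on that $L=\varepsilon=1$ and $\Delta=\kappa$.

**The base epoch.** We use normalized SPIDER steps [4]. The inputs are an anchor $w$, an estimate $\widehat g(w)$ of $\nabla f(w)$, and $q$ blocks of $b=288q$ client indices. Set $x_0=w$ and $v_0=\widehat g(w)$. For $t=0,\dots,q-1$, let

$$x_{t+1}=\begin{cases}x_t-\dfrac{v_t}{4\|v_t\|},&\|v_t\|>\frac12,\\[2mm] x_t,&\text{otherwise,}\end{cases}\qquad v_{t+1}=v_t+\frac1b\sum_{i\in\text{block }t}\big(\nabla f_i(x_{t+1})-\nabla f_i(x_t)\big).\tag{3}$$

The candidate $x_q$ is *good* if $\|\nabla f(x_q)\|\le3/4$ or $f(x_q)\le f(w)-q/32$.

**Sharing.** For every index that (3) needs, the server draws two clients. It runs $R$ replicas of (3), and each replica uses one member of each pair, chosen by its own fair coin. More replicas require more local computation but no further contacts.

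The parameters are

$$q_*=\min\Big\{\kappa,\ \sqrt n,\ \sqrt{\frac{n\kappa}{\lambda}},\ \Big(\frac{n\kappa\mu}{\lambda}\Big)^{1/3}\Big\},\qquad q=\lfloor q_*\rfloor,\qquad S=\Big\lceil\frac{160\kappa}{q}\Big\rceil,$$

$$a=\min\Big\{q,\ 1+\frac{\log E}{80}\Big\},\qquad R=\lceil e^{39a}\rceil,\qquad k=\min\Big\{4\Big\lceil\frac n{q^2}\Big\rceil,\ \lceil8\lambda\rceil\Big\}.\tag{4}$$

If $q_*<1$, we run gradient descent on $f$ instead.

> **Algorithm 1** `Shared-PO`
>
> Set $w=w_0$ and obtain $\widehat g(w)$ from all clients. Repeat the following for at most $S$ epochs.
>
> **Optimization phase.** Form $k$ independent groups. In each group, draw $qb$ pairs of independent uniform clients. Run $R$ replicas of (3) from $w$, each choosing one member of every pair by independent fair coins. All $kR$ replicas advance together.
>
> **Post-optimization phase.** For every candidate $y$, obtain from all clients $\widehat g(y)=\nabla f(y)$ and $\widehat d(y)=f(w)-f(y)$.
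> 1. If some $y$ has $\|\widehat g(y)\|\le7/8$, return it.
> 2. Otherwise, if some $y$ has $\widehat d(y)\ge3q/128$, make it the anchor.
>
> If all $S$ epochs finish, return $w$.

The analysis tolerates errors of $1/8$ in $\widehat g$ and $q/128$ in $\widehat d$. Section IV uses this slack.

## III. Convergence Analysis and Optimality of Shared-PO

**Assumption 1 (Smoothness).** *Each $\nabla f_i$ is $L$-Lipschitz.*

**Assumption 2 (Initial gap).** *$f(w_0)-\inf f\le\Delta$.*

For non-negative losses, as in [2], the upper bound applies with $\Delta=f(w_0)$. The lower bound is in terms of the gap $\Delta$.

**Theorem 1 (Round complexity).** *Let Assumptions 1 and 2 hold, with $n\ge16$, $1\le r\le n$, $\kappa\ge8$ and $\Lambda\le1/16$. There are absolute constants $c,C>0$ such that:*

*a) If $E\ge\lambda^2$, then $K^*\le C(\kappa+N_*/r)$.*

*b) For every $E\ge1$, $K^*\ge c(\kappa+N_*/r)$.*

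*Proof.* The supporting results are proved after this proof.

For part a), note that $n\kappa/q_*$ is the largest of the four summands in (2). If $q_*<1$, then $N_*=n\kappa$. Gradient descent needs $O(\kappa)$ full gradients, each costing $\lceil n/r\rceil$ rounds, which proves the claim.

Now let $q_*\ge1$, so that $n\kappa/q\le2N_*$. Call an epoch *unlucky* if none of its candidates is good. Since $1\le a\le q$, Lemma 2 and Proposition 1 show that each group has no good candidate with probability at most $e^{-a}$. Given the past, an epoch is therefore unlucky with probability at most $e^{-ak}$.

A point returned in Step 1 has gradient norm at most $1$. An epoch with a good candidate either returns in Step 1 or moves the anchor. Each move lowers $f$ by at least $q/64$, so there are at most $64\kappa/q\le S/2$ moves. Failure thus requires at least $S/2$ unlucky epochs. Since $ak\ge4$, its probability is at most

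$$2^Se^{-akS/2}\le e^{-akS/4}.$$

We have $a\ge\min\{q,\mu/80\}$, and so the definition of $q_*$ gives

$$\frac{aSn}{q^2}\ge\min\Big\{\frac{160n\kappa}{q^2},\ \frac{2n\kappa\mu}{q^3}\Big\}\ge2\lambda .$$

For either value of $k$ in (4), it follows that $akS/4\ge2\lambda$. The failure probability is at most $\Lambda^2$.

It remains to count rounds. In one step of (3), or in one post-optimization phase, a client evaluates at most $2kR$ points. Since $k\le9\lambda\le9\sqrt E$ and $R\le e^{40a}\le e^{40}\sqrt E$, this work fits into $O(1)$ contacts. One step involves at most $2kb=O(n/q)$ clients. An epoch therefore takes $O(q+n/r)$ rounds. Since $S=O(\kappa/q)$, the total is $O(\kappa+N_*/r)$.

For part b), we may assume that $n$ is even and $\kappa\ge2$. Indeed, for odd $n$ we give one client the zero function. A solution is then a $4\varepsilon$-solution for the other $n-1$ clients. Put

$$H=\min\Big\{\frac n8,\ \max\Big\{\frac{\sqrt n}{33},\ \sqrt{\frac{n\lambda}{\kappa}},\ \Big(\frac{n^2\lambda}{\kappa\mu}\Big)^{1/3}\Big\}\Big\},\qquad h=\lfloor H\rfloor .$$

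Then $N_*=O(n+\kappa H)$. Lemma 4 gives $K^*=\Omega(\kappa)$ and $K^*r>n/2$, so it suffices to prove $K^*r=\Omega(\kappa H)$.

Let $J=\lfloor2c_1\kappa h/n\rfloor$, with $c_1$ from Lemma 3. If $J=0$, then $\kappa H\le\kappa(h+1)=O(n+\kappa)$, and Lemma 4 suffices. Otherwise $h\ge1$, and Lemma 5 gives $K^*r>nJ/256=\Omega(\kappa H)$. ∎

Both halves of the analysis use a standard consequence of data processing. For probability measures $\mathbb A,\mathbb B$ and any event $\mathcal E$,

$$\mathbb A(\mathcal E)\log\frac1{\mathbb B(\mathcal E)}\le\mathrm{KL}(\mathbb A\|\mathbb B)+\log2.\tag{5}$$

### A. Amplification with shared samples

Consider a procedure that consumes $M$ draws from a law $P$ on a standard Borel space. Let $\mathcal G$ be the measurable set of sequences on which it succeeds. For measures, $\|\cdot\|_1$ denotes the $L^1$ distance between densities.

We call $\mathcal G$ *$\tau$-robust* if the following holds. Let $Y_1,\dots,Y_M$ be adapted to any filtration $(\mathcal F_t)$, and let $P_t$ be the law of $Y_t$ given $\mathcal F_{t-1}$. Then

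$$\mathbb E\sum_{t=1}^M\|P_t-P\|_1\le\tau\quad\Longrightarrow\quad\mathrm{Prob}\{Y\in\mathcal G\}\ge\tfrac12 .$$

**Proposition 1 (Amplification from two choices).** *Let $a\ge1$ and let $\mathcal G$ be $18a$-robust. Draw $M$ independent pairs $Z_t=(Z_t^0,Z_t^1)$ from $P\otimes P$. Independently, draw $R=\lceil e^{39a}\rceil$ independent uniform strings in $\{0,1\}^M$. With probability at least $1-e^{-a}$, one of these strings $\xi$ satisfies $(Z_1^{\xi_1},\dots,Z_M^{\xi_M})\in\mathcal G$.*

*Proof.* Let $\varphi(Z)$ be the fraction of all strings that succeed. Put $\theta=\frac14e^{-36a}$ and $A=\{\varphi(Z)<\theta\}$. We claim that $\mathrm{Prob}(A)\le e^{-2a}$.

Suppose otherwise, and let $Q$ be the law of $Z$ conditioned on $A$. Let $Q_t$ be the law of $Z_t$ under $Q$, given the earlier pairs. The chain rule gives

$$\mathbb E_Q\sum_t\mathrm{KL}(Q_t\|P\otimes P)=\log\frac1{\mathrm{Prob}(A)}<2a .$$

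Draw $Z\sim Q$. Choose each bit $\xi_t$, with fresh randomness, by the rule that Lemma 1 gives for $Q_t$. Call the joint law $\mathbb A$, and let $\mathcal F_t$ be generated by the first $t$ pairs and bits.

Earlier bits depend only on earlier pairs and independent randomness. Hence $Z_t$ still has law $Q_t$ given $\mathcal F_{t-1}$. By Lemma 1, the sequence $Y_t=Z_t^{\xi_t}$ satisfies $\mathbb E\sum_t\|P_t-P\|_1\le18a$. Robustness gives $\mathbb A\{Y\in\mathcal G\}\ge1/2$.

Let $\mathbb B$ be the law of $Z\sim Q$ with independent fair bits. The chain rule and Lemma 1 give $\mathrm{KL}(\mathbb A\|\mathbb B)\le18a$. By (5), $\mathbb B\{Y\in\mathcal G\}\ge\theta$. But this probability equals $\mathbb E_Q\varphi(Z)<\theta$, a contradiction.

Finally, $R\theta\ge e^{3a}/4\ge2a$. All $R$ strings therefore fail with probability at most $e^{-2a}+e^{-R\theta}\le2e^{-2a}\le e^{-a}$. ∎

Pinsker's inequality would bound the error of each draw by the square root of its relative entropy, which would introduce a factor $\sqrt M$. The next lemma shows that a choice between two samples cancels this first-order error.

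**Lemma 1.** *Let $(X,X')\sim Q$ and $I=\mathrm{KL}(Q\|P\otimes P)<\infty$. There is a randomized rule that keeps one of $X,X'$ such that:*

*a) the law $P'$ of the kept sample satisfies $\|P'-P\|_1\le9I$;*

*b) the relative entropy of the choice from a fair coin, averaged over $Q$, is at most $9I$.*

*Proof.* All norms and integrals are with respect to $P$ or $P\otimes P$. Write the density of $Q$ as $\rho=1+u+e$, where $u$ is $\rho-1$ clipped to $[-\frac12,\frac12]$.

The function $\rho\log\rho-\rho+1$ has second derivative at least $2/3$ on $[\frac12,\frac32]$. Outside this interval its slope has magnitude at least $\log\frac32>\frac13$. It is therefore at least $(u^2+|e|)/3$, and

$$\|u\|_2^2+\|e\|_1\le3I.\tag{6}$$

Let a bar denote symmetrization, as in $\bar u(x,y)=\frac12(u(x,y)+u(y,x))$. Define

$$\chi(x)=\int\bar u(x,y)\,P(dy),\qquad\delta(x,y)=\chi(y)-\chi(x).$$

Then $|\delta|\le1$ and $\|\delta\|_2^2\le2\|\chi\|_2^2\le2\|u\|_2^2$. On seeing $(x,y)$, keep $x$ with probability $\frac12(1+\delta(x,y))$.

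Since $\delta$ is antisymmetric, the kept sample has density

$$p(x)=\int(1+\bar u+\bar e)(1+\delta)\,P(dy).$$

The first-order terms cancel, because

$$\int(\bar u+\delta)\,P(dy)=\int\chi\,dP=\iint u=-\iint e .$$

Consequently,

$$p(x)-1=-\iint e+\int\bar u\,\delta\,P(dy)+\int\bar e\,(1+\delta)\,P(dy).$$

Cauchy–Schwarz and (6) give $\|p-1\|_1\le3\|e\|_1+\sqrt2\|u\|_2^2\le9I$.

The relative entropy of the choice from a fair coin is at most $\delta^2$. Its mean under $Q$ is at most $\frac32\|\delta\|_2^2+\|e\|_1\le9I$. ∎

**Lemma 2.** *Let $P$ be uniform on the clients, and suppose $\|\widehat g(w)-\nabla f(w)\|\le1/8$. The set of index sequences for which (3) produces a good candidate is $18q$-robust.*

*Proof.* Let the $qb$ indices have conditional laws $P_j$ with $\mathbb E\sum_j\|P_j-P\|_1\le18q$. The points $x_t$ and $x_{t+1}$ are determined before block $t$ is drawn.

An index in block $t$ contributes to (3) a vector of norm at most $1/(4b)$. Its conditional mean is within $\|P_j-P\|_1/(4b)$ of $(\nabla f(x_{t+1})-\nabla f(x_t))/b$. Thus $v_t-\nabla f(x_t)$ is the sum of the initial error, a martingale and a bias.

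The martingale has second moment at most $qb/(4b)^2=1/4608$. By Doob's inequality, its norm ever exceeds $1/16$ with probability at most $1/18$. By Markov's inequality, the bias ever exceeds $1/16$ with probability at most $16\cdot18q/(4b)=1/4$. So with probability at least $1/2$, we have $\|v_t-\nabla f(x_t)\|\le1/4$ for all $t$.

Assume this event. If $\|v_t\|\le1/2$ for some $t<q$, the iteration freezes and $\|\nabla f(x_q)\|\le3/4$. Otherwise, smoothness shows that each of the $q$ steps lowers $f$ by at least $\frac14(\frac12-\frac14)-\frac1{32}=\frac1{32}$. ∎

### B. Hard instances

Fix integers $B\ge8$ and $J\ge1$, and let $D=\lceil16\log B\rceil$. There exist $B$ codewords in $\{\pm D^{-1/2}\}^D$ with pairwise inner products at most $1/2$. Indeed, a random pair violates this with probability at most $e^{-D/8}\le B^{-2}$.

Take the complete $B$-ary tree of depth $J$, and give each internal node $D$ coordinates of its own. For $1\le j\le J$, the block $x_j$ collects the coordinates of all nodes at depth $j-1$. If $u$ is the $\alpha$-th child of $v$, let $e_u$ be the $\alpha$-th codeword, placed in the coordinates of $v$. Distinct nodes at depth $j$ then have unit vectors in block $j$ with inner product at most $1/2$.

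Fix a smooth nondecreasing function $\psi$ that equals $0$ on $(-\infty,0.9]$ and $1$ on $[0.95,\infty)$. For a node $u$ at depth $|u|=j\ge1$, set

$$\pi(y)=\frac{y}{\sqrt{1+\|y\|^2}},\qquad z_u(x)=\langle e_u,\pi(x_j)\rangle .$$

Set $z_{\rm root}=1$. We say that $x$ *opens* $u$ if $z_u(x)\ge0.9$. Since $1.8>\sqrt3$, a point opens at most one node at each depth.

Each internal node $v$ has a table with one row $(t_{iv},s_{iv})$ per client. Here $|t_{iv}|\le1$, and $s_{iv}$ is a vector of norm at most $1$ in the coordinates of $v$. For $0<\gamma\le1$, define

$$g_i(x)=2J-\sum_{v\text{ internal}}\psi(z_v(x))\Big(t_{iv}+\langle s_{iv},\pi(x_{|v|+1})\rangle\Big)+\frac\gamma2\sum_{j=1}^J(\|x_j\|-4)_+^2 .\tag{7}$$

The reply to a call at $x$ depends only on that client's rows in the tables that $x$ opens.

The tables *plant* a root-to-leaf path $u_0,\dots,u_J$ with strength $\gamma$ if, for each $j$, the mean row of $u_{j-1}$ is $\gamma(1,e_{u_j})$, while every other table has mean row zero. We call the table of $u_{j-1}$ *stage $j$*.

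**Lemma 3.** *There is an absolute constant $c_1\in(0,10^{-5}]$ with the following property. If the tables plant a path with strength $\gamma$ and $J\le c_1\gamma\kappa$, then a rescaling of (7), depending only on $\gamma$, satisfies Assumptions 1 and 2 with $w_0=0$. Every point at which the rescaled average has gradient norm at most $1$ opens $u_J$, after the rescaling is undone.*

*Proof.* The first two derivatives of $\pi$ have norms at most $1$ and $6$ in every dimension. At any point, at most one node per depth contributes to the middle sum of (7) or to its derivatives. Each contribution has bounded Hessian and involves at most two consecutive blocks. Summing even and odd depths separately bounds the whole Hessian by an absolute constant. The last sum in (7) is $1$-smooth. Hence every $g_i$ is $L_0$-smooth for an absolute constant $L_0$.

Write $z_j=z_{u_j}$. The average of (7) is

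$$g=2J-\gamma\sum_{j=1}^J\psi(z_{j-1})(1+z_j)+\frac\gamma2\sum_{j=1}^J(\|x_j\|-4)_+^2 ,$$

so $g(0)-\inf g\le2\gamma J$.

Suppose $x$ does not open $u_J$, and let $j$ be the first index with $z_j<0.95$. The gradient in block $j$ is $\gamma V$, where

$$V=-A\nabla z_j+(\|x_j\|-4)_+\frac{x_j}{\|x_j\|},\qquad A=1+\psi'(z_j)(1+z_{j+1}).$$

For $j=J$, take $A=1$. In all cases $1\le A\le A_0$ for an absolute constant $A_0$.

Put $\varrho=\sqrt{1+\|x_j\|^2}$. The Jacobian of $\pi$ has eigenvalue $\varrho^{-3}$ along $x_j$ and $\varrho^{-1}$ on the orthogonal complement. There are two cases.

- If $\|x_j\|\le4$ or $\langle e_{u_j},x_j\rangle\le0$, the two terms of $V$ have non-negative inner product. Hence $\|V\|\ge\varrho^{-3}$.
- Otherwise, the angle between $x_j$ and $e_{u_j}$ has cosine in $(0,\,0.95\sqrt{17}/4)$, so its sine exceeds $1/5$. The component of $V$ orthogonal to $x_j$ gives $\|V\|\ge1/(5\varrho)$.

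We also have $\|V\|\ge\|x_j\|-4-A_0$. Together these bounds give $\|V\|\ge c_0$ for an absolute constant $c_0>0$.

Set $f_i(w)=\beta^2g_i(w/\beta)/L_0$ with $\beta=2L_0/(c_0\gamma)$. These functions are $1$-smooth, and $\|\nabla f(w)\|\ge2$ unless $w/\beta$ opens $u_J$. The gap is at most $8L_0J/(c_0^2\gamma)$, which is at most $\kappa$ for small enough $c_1$. ∎

In the next two lemmas, $n\ge16$ is even, $\kappa\ge2$ and $\Lambda\le1/16$.

**Lemma 4.** *$K^*r>n/2$ and $K^*=\Omega(\kappa)$.*

*Proof.* In one dimension, let every client hold $w^2/2$. Add $\pm2nw$, with a random sign, to one uniformly chosen client. The gap at $0$ is $2$, and the two signs have disjoint solution sets. With at most $n/2$ contacts, the special client is missed with probability at least $1/2$. The algorithm therefore fails with probability at least $1/4$. This proves the first claim, and in particular $K^*\ge1$.

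For the second claim, take $\gamma=1/2$ and $J=\lfloor c_1\kappa/2\rfloor$, which we may assume is positive. Choose the path uniformly. In stage $j$, clients $i\equiv j\pmod2$ have row $(1,e_{u_j})$. All other rows are zero.

Let $K<J$. Consider the censored execution in which round $t$ is answered as if all stages after $t$ were zero. Given the algorithm's randomness, the calls of client $i$ in round $t$ depend only on $u_t$ if $i\equiv t$, and only on $u_{t-1}$ otherwise.

A censored reply can differ from the true one only if the call opens $u_{j-1}$ for some $j>t$ with $j\equiv i$. In both cases, that node is strictly deeper than the node on which the call depends. Each such event therefore has probability at most $1/B$. The censored output also opens $u_J$ with probability at most $1/B$.

The success probability is thus at most $(KnEJ+1)/B$, which is below $1/2$ for large $B$. Hence $K^*\ge J$. ∎

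**Lemma 5.** *Let $h$ be an integer with $1\le h\le n/8$, and suppose $J=\lfloor2c_1\kappa h/n\rfloor\ge1$. Then $K^*r>nJ/256$ under any one of the conditions*

$$\text{(i) } h^2\le\frac{n\lambda}{\kappa},\qquad\text{(ii) } h^3\le\frac{n^2\lambda}{\kappa\mu},\qquad\text{(iii) } h\le\frac{\sqrt n}{33}.$$

*Proof.* Let $\gamma=2h/n$, $m=\lfloor n/8\rfloor$ and $B=2^{64}E^2$. Then $D+1\le17\log B$ and $\log B\le45\mu$. Consider an algorithm with $N\le nJ/256\le mJ/16$ contacts. We allow it to make them one at a time.

*Step 1: random tables.* Choose the path uniformly. Given the path, draw the tables independently, from a *planted* law on the path and from a *null* law elsewhere. We use one of two families.

- **Sparse tables.** A null table is zero. Stage $j$ has $2h$ uniformly chosen rows equal to $(1,e_{u_j})$, and its other rows are zero.
- **Dense tables.** The $D+1$ columns are independent uniform sign vectors with prescribed sums. In a null table, all sums are $0$. In stage $j$, the sums are $2h$ times the signs of the entries of $(1,e_{u_j})$. The last $D$ columns are then divided by $\sqrt D$.

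Both families plant the path with strength $\gamma$. Let $\nu_0$ and $\nu_1$ be the null and planted laws of the first $m$ rows. For sparse tables,

$$\mathrm{KL}(\nu_0\|\nu_1)=-\sum_{t=0}^{m-1}\log\Big(1-\frac{2h}{n-t}\Big)\le h.\tag{8}$$

For dense tables, reveal a column one entry at a time. During the first $m$ draws, both conditional probabilities of a plus sign lie in $[\frac14,\frac34]$, and they differ by at most $8h/(7n)$. Each draw has relative entropy at most $\frac{16}{3}(\frac{8h}{7n})^2\le7h^2/n^2$ in either direction. Therefore

$$\max\{\mathrm{KL}(\nu_0\|\nu_1),\ \mathrm{KL}(\nu_1\|\nu_0)\}\le\frac{17h^2\log B}{n}.\tag{9}$$

The rows of each table are exchangeable. We may thus hand them out in order: the $t$-th distinct client to open a table receives row $t$ and keeps it. This preserves the joint law of the path and the transcript. A contact hands out at most one new row of each table.

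Let $\mathbb P$ be the resulting law. Define $\mathbb Q$ in the same way, with one change. Each stage takes its first $m$ rows from $\nu_0$, and its other rows from the planted law conditioned on those rows. The relative entropies between $\mathbb P$ and $\mathbb Q$ are at most $J$ times the corresponding bounds in (8) and (9).

*Step 2: records.* Independently of everything else, draw $\theta_1,\dots,\theta_J$ independently and uniformly from $\{1,\dots,m\}$. Stage $j$ *fires* when its row $\theta_j$ is handed out. Let $F_t$ be the largest stage that has fired by contact $t$, or $0$ if none has. A *record* is a contact at which $F$ increases. It is *short* if the increase is exactly one.

Let $T_j$ be the set of contacts $t$ such that the largest stage other than $j$ to have fired before $t$ is $j-1$, again using $0$ if there is none. Neither $T_j$ nor the execution depends on $\theta_j$.

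A short record to level $j$ requires stage $j$ to fire during $T_j$. Given everything except $\theta_j$, this has probability at most $|T_j|/m$. Moreover, $t\in T_j$ forces $F_{t-1}\in\{j-1,j\}$, so $\sum_j|T_j|\le2N$. Under either law, the expected number of short records is thus at most $2N/m\le J/8$.

With probability at least $3/4$, there are at most $J/2$ short records. Every other record raises $F$ by at least two, so there are then at most $3J/4$ records in total.

Let $\mathcal E$ be the event that the output opens $u_J$ and there are at most $3J/4$ records. Under either law,

$$\mathrm{Prob}\{\text{the output opens }u_J\}\le\tfrac14+\mathrm{Prob}(\mathcal E).\tag{10}$$

*Step 3: bounding $\mathbb Q(\mathcal E)$.* We generate $\mathbb Q$ as follows. For every internal node, draw a null table. For each of its children, also draw a planted completion of the first $m$ rows. Let $\omega$ collect these tables and the algorithm's randomness. Then $\omega$, the path and the thresholds are independent.

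Let *run $j$* be the execution in which stages $1,\dots,j$ use their planted completions and every other table is null. It depends only on $\omega$ and $u_j$.

If $F_{t-1}=j$, every later stage has handed out fewer than $m$ rows before contact $t$, and at most $m$ rows after it. The true execution therefore agrees with run $j$ through contact $t$. Similarly, if $F_N=j$, the two executions have the same output.

Fix record times $t_1<\dots<t_p$ and levels $0=j_0<j_1<\dots<j_p$. If these are the records, then for every $l$ the following event occurs:

$$A_l=\{\text{in run }j_{l-1},\text{ contact }t_l\text{ hands out row }\theta_{j_l}\text{ of the table of }u_{j_l-1}\}.$$

Let $\mathcal H_j$ be generated by $\omega,u_j,\theta_1,\dots,\theta_j$. Then $A_l$ is $\mathcal H_{j_l}$-measurable. Put $s=j_l-j_{l-1}$. Given $\mathcal H_{j_{l-1}}$, the node $u_{j_l-1}$ is uniform over $B^{s-1}$ nodes, and $\theta_{j_l}$ is independent and uniform. A contact opens at most $E\le\sqrt B$ nodes at each depth. Hence

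$$\mathbb Q(A_l\mid\mathcal H_{j_{l-1}})\le\frac{\min\{1,EB^{1-s}\}}m\le\frac{B^{(1-s)/2}}m .$$

Given $\mathcal H_{j_p}$, the output of run $j_p$ opens $u_J$ with probability at most $B^{j_p-J}$.

For $p\le3J/4$, the product of these bounds is at most $m^{-p}B^{-(J-p)/2}\le m^{-p}B^{-J/8}$. Summing over times and levels gives

$$\mathbb Q(\mathcal E)\le B^{-J/8}\sum_{p\ge0}\binom Np\binom Jp m^{-p}\le B^{-J/8}\,2^Je^{N/m}\le B^{-J/16}\le\tfrac14 .\tag{11}$$

*Step 4: changing measure.* By (10) and (11), the output misses $u_J$ with $\mathbb Q$-probability at least $1/2$.

Under (i), use sparse tables. Then $\mathrm{KL}(\mathbb Q\|\mathbb P)\le Jh\le2c_1\lambda$. Under (ii), use dense tables. Then $\mathrm{KL}(\mathbb Q\|\mathbb P)\le765\mu Jh^2/n\le1530c_1\lambda$. Both bounds are at most $\lambda/8$. By (5) and $\lambda\ge\log16$,

$$\mathbb P\{\text{the output misses }u_J\}\ge\tfrac14e^{-\lambda/4}>\Lambda .$$

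Under (iii), use dense tables and apply (5) in the other direction. By (9) and (11),

$$\mathbb P(\mathcal E)\le\frac{17Jh^2(\log B)/n+\log2}{(J\log B)/16}\le\frac{272h^2}{n}+\frac14\le\frac12 .$$

By (10), the output misses $u_J$ with probability at least $1/4>\Lambda$.

In every case, Lemma 3 shows that the failure probability, averaged over admissible instances, exceeds $\Lambda$. It therefore exceeds $\Lambda$ on some fixed instance. ∎

## IV. Scope of the Result

We now examine the two main modelling choices: exact local oracles, and smoothness of every individual client.

### A. Stochastic local gradients

As in [2], let $f_i(w)=\mathbb E_{x\sim\mathcal D_i}\ell(x,w)$. Suppose that every $\ell(x,\cdot)$ is $L$-smooth, and that each client's sample gradients are unbiased with variance at most $\sigma^2$ at every point. A call now returns the value and gradient of one sampled loss, and a sample may be evaluated at several points.

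**Corollary 1.** *In this model, with Assumption 2 and the parameter ranges of Theorem 1, $K^*=\Theta(\kappa+N_*/r)$ whenever*

$$E\ge n+\big[(1+\sigma^2/\varepsilon)\log(n\kappa/\Lambda)\big]^4 .$$

*Proof.* Exact oracles are a special case, which gives the lower bound.

For the upper bound, normalize as before. Run Algorithm 1 with $\sqrt E\ge\lambda^2$ in place of $E$ in its parameters. This changes $\mu$ by a factor of at most two, and gives $kR=O(\sqrt E)$.

A draw is now a uniform client together with a fresh sample from that client. Proposition 1 and the proof of Lemma 2 apply unchanged. In one step, a client makes at most $2bkR=O(\sqrt{nE})=O(E)$ calls.

For post-optimization, each client estimates $\nabla f_i(y)$ to within $1/8$ and $f_i(w)-f_i(y)$ to within $q/128$. The initial gradient is estimated in the same way. Integrating along the segment shows that $\ell(x,w)-\ell(x,y)$ has variance at most $\sigma^2\|w-y\|^2\le\sigma^2q^2/16$.

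We use the geometric median of means [17]. For a Hilbert-space random variable with variance at most $s^2$, and for $\delta\le1/2$, it has error at most $t$ with probability $1-\delta$ from $O((1+s^2/t^2)\log(1/\delta))$ samples.

There are $O(n\kappa\sqrt E)$ estimates. All are accurate with probability at least $1-\Lambda/2$ if each client makes

$$O\big(\sqrt E\,(1+\sigma^2)\log(n\kappa E/\Lambda)\big)=O(E)$$

calls per phase. The proof of Theorem 1a applies up to the first inaccurate estimate. The total failure probability is at most $\Lambda/2+\Lambda^2\le\Lambda$. ∎

### B. Mean-squared smoothness

Assumption 1 is often relaxed to

$$\frac1n\sum_{i=1}^n\|\nabla f_i(w)-\nabla f_i(w')\|^2\le L^2\|w-w'\|^2.\tag{12}$$

At fixed confidence, the two classes have the same oracle complexity [5]. At high confidence their round complexities separate, because under (12) the factor $\mu$ cannot be gained.

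**Corollary 2.** *Replace Assumption 1 by (12). For the parameter ranges of Theorem 1 and every $E\ge1$,*

$$K^*r=\Omega\big(\min\{n\kappa,\ (n\kappa)^{2/3}\lambda^{1/3}\}\big).$$

*Proof.* As before, take $n$ even. Let $h=\lfloor\min\{n/8,(\lambda\sqrt n/\kappa)^{2/3}\}\rfloor$. If $h=0$, the claimed bound is at most $\sqrt n\kappa$ and follows from Theorem 1b.

Otherwise, use sparse tables and multiply their nonzero rows by $\sqrt{n/(2h)}$. The strength becomes $\gamma=\sqrt{2h/n}$.

Fix a point. Let $\alpha_{ij}$ be the multiplier of row $i$ in the table opened at depth $j$, with $\alpha_{ij}=0$ if that row is zero or no table is open. Then $\frac1n\sum_i\alpha_{ij}^2\le1$. The Hessian of the middle sum of (7), applied to a vector $y$, has squared norm

$$O\Big(\sum_j\alpha_{ij}^2\big(\|y_j\|^2+\|y_{j+1}\|^2\big)\Big),\qquad y_0:=0 .$$

Averaging over $i$ and integrating along segments gives (12) with an absolute constant. The average function has the same form as in Lemma 3. That lemma therefore holds under (12), possibly with a smaller $c_1$.

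Let $J=\lfloor c_1\gamma\kappa\rfloor$. If $J=0$, the claimed bound is $O(n)$ and follows from Lemma 4. Otherwise $Jh\le\sqrt2c_1\lambda\le\lambda/8$. The sparse case of the proof of Lemma 5 then gives $K^*r>nJ/256=\Omega(\kappa\sqrt{nh})$, as required. ∎

## V. Conclusion

We determined the dimension-free round complexity of finding an $(\varepsilon,\Lambda)$-solution with individually smooth clients, server-chosen cohorts, unrestricted messages and $E\ge\log^2(1/\Lambda)$ local calls. A candidate list with post-optimization attains the optimum when the candidates share their clients and are checked after every epoch. For smaller $E$, we proved only the lower bound. The exponent $39$ in Proposition 1 is not optimized, and we make no empirical claims. It remains open how much of the gain survives when each message is limited to one model vector.
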